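\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\pr}{{\rm pr}}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}{Algorithm}

\begin{document}

\title{Line-up Bagging: Worst-Case Optimal Resampling\\ for Known Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training data are often biased, dependent, or both. A common remedy is to resample them and then run a learner built for independent data. This article shows that, in the worst case over learning problems, no other method does better. The setting is a finite population in which the joint law of the training set and the test unit is known but otherwise arbitrary. A \emph{line-up} is a set formed by the test unit and a subsample, such that every member is equally likely to be the test unit. A learner with leave-one-out error $\rho(k)$, run on a line-up of size $K$, has error at most $\E\rho(K)$. If $\rho\le1/2$ and $k\rho(k)$ is nondecreasing and concave, we prove that the smallest such bound is exactly the minimax risk of the hardest problem with learning curve $\rho$. One line-up is optimal within a factor of $6$ for all these curves, so each design has a single, random, effective sample size. For negatively associated samples and an independent test unit, we determine the risk within a factor of $4$. We also show that concentration alone forces large line-ups. Suppose a sample of expected size $O(n)$ from $M$ units misses each set of test mass $q$ with probability at most $e^{-nq}$, and the test unit is independent of it with no atom above $1/n$. Then the effective sample size is at least of order $n/\log(eM/n)$, and this cannot be improved.
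\end{abstract}

\section{Introduction}

Guarantees for predictive algorithms usually assume that the training and test cases are independent draws from one distribution. Data are seldom collected in this way. A diagnostic rule may be trained on a health survey that oversamples some regions, recruits whole clinics, and is balanced on age, and then be applied to the population at large. The training cases then differ in distribution from the test case and depend on one another. One would like to know how many independent cases such a sample is worth, and whether an existing learner can extract that much from it.

The literature follows two main strategies. (1) \emph{Analyze a given learner under a given type of dependence.} There are risk bounds for weighted empirical risk minimization under negatively associated survey designs \citep{clemencon}, for Dobrushin dependence \citep{dagan,dobrushin26}, for networked examples \citep{wang}, and for spatial data \citep{young}. (2) \emph{Resample until the data look independent.} Rejection sampling does this for independent weighted data \citep{zadrozny}, and inverse sampling does it for certain survey designs \citep{hinkins,rao}. The first strategy needs a new argument for each design and type of learner. The second works with any learner, but a dependent sample need not contain a large independent one.

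\citet{liu} combine the second strategy with bagging \citep{breiman}. Under label shift, they let the test data guide the resampling, aiming at resamples that follow the test distribution, so that guarantees for an arbitrary base classifier carry over. They propose complex survey designs as a further use of the idea. This raises two questions: what must a resample satisfy for guarantees to carry over, and can a method tailored to the design do better? \citet{chen} ask, more broadly, for which known data collection processes estimation or learning is possible with worst-case data. Their results concern means and linear regression.

This article answers these questions for prediction under a known design, in the worst case over problems with a given learning curve. The key idea is that the resample need not be independent or follow the test distribution. It only has to hide the test unit: given the resample and the test unit as one unordered set, each member must be equally likely to be the test unit. We call this set a line-up. Its sufficiency is the familiar exchangeability argument of \citet{haussler} and \citet{vovk}; \citet{dunn} subsample grouped data for the same purpose. Our main result, Theorem~\ref{thm:main}, is the converse. For every design, the error bound of the best line-up is a lower bound, on some problem with the same learning curve, for \emph{all} procedures. Theorem~\ref{thm:one} shows that one line-up serves all learning curves up to a constant factor. Section~\ref{sec:dep} computes its size under negative association and under a bare concentration inequality. We know of no earlier characterization that covers all designs. Estimating an unknown design, including unknown label proportions, is outside our scope.

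\section{Line-up Bagging}

\subsection{Notation and Preliminaries}

Let $U$ be a set of $M$ units, where unit $u$ carries a pair $Z_u=(X_u,Y_u)$. A \emph{population} specifies the laws of independent pairs $Z_u$, together with a reference rule $h$, such as the Bayes rule or the best rule in a class. The laws may differ between units and may be point masses. A \emph{problem} consists of a bounded loss $\ell$ and a collection of populations.

A \emph{design} $\mu$ is any joint law of a training set $S\subset U$ and a test unit $J\in U\setminus S$. The pair $(S,J)$ is drawn independently of $(Z_u)_{u\in U}$. This is the framework of \citet{chen}, with $J$ a random member of their target set. In a typical survey, a sample $S_0$ is drawn and $J\sim Q$ is independent of it. We then put $S=S_0\setminus\{J\}$, so that the test label is always withheld, and call $\mu$ a \emph{product design}.

A \emph{procedure} knows the design and the problem. It observes $S$, $J$, $(Z_u)_{u\in S}$ and $X_J$, may randomize, and returns a prediction $\widehat Y$. Its excess risk is
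\[
R=\E\{\ell(\widehat Y,Y_J)-\ell(h(X_J),Y_J)\}.
\]

A \emph{learning curve} is a function $\rho:\{1,2,\dots\}\to[0,1]$ such that $g(k)=k\rho(k)$, with $g(0)=0$, is nondecreasing and concave. Examples are $\min(1,ck^{-a})$ with $c>0$ and $0\le a\le1$. We extend $g$ to $[0,\infty)$ by linear interpolation and put $\rho(x)=g(x)/x$. A base learner $A$ maps a training sample and a feature to a prediction, and knows nothing of the design. It \emph{has curve} $\rho$ on a problem if, for every population and every nonempty $w\subset U$,
\begin{equation}\label{eq:loo}
\frac1{|w|}\sum_{v\in w}\E\big[\ell\{A(Z_{w\setminus\{v\}};X_v),Y_v\}-\ell\{h(X_v),Y_v\}\big]\le\rho(|w|).
\end{equation}
For a binary class of VC dimension $d$ that contains $h$, one-inclusion learners have curve $\min(1,d/k)$ if $h$ gives the labels \citep{haussler}, and curve $\min\{1,16(d/k)^{1/2}\}$ for arbitrary labels \citep{dughmi}. An online learner with regret $g(k)$ after $k$ rounds satisfies \eqref{eq:loo} when run on a randomly ordered prefix of uniformly random length. Condition \eqref{eq:loo} is in general stronger than a guarantee for independent sampling. For noiseless data the two agree up to a constant, as used in Corollary~\ref{cor:iid}.

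The quantity of interest is the minimax risk of the hardest problem with a given curve,
\[
R^*(\mu,\rho)=\sup_{\text{problems}}\ \inf_{\text{procedures}}\ \sup_{\text{populations}}R,
\]
where the outer supremum is over problems on which some base learner has curve $\rho$.

\subsection{Methodology}\label{sec:method}

\begin{Definition}
A \emph{line-up} for $\mu$ is a random set $W$, drawn from a conditional law given $(S,J)$, such that $J\in W\subset S\cup\{J\}$ and $J$ is uniformly distributed on $W$ given $W$.
\end{Definition}

The set $\{J\}$ is always a line-up. The requirement that $\pr(W=w,J=v)$ be the same for all $v\in w$ is linear in the conditional law of $W$. Hence
\begin{equation}\label{eq:V}
V(\mu,\rho)=\min_{\text{line-ups }W}\E\rho(|W|)
\end{equation}
is the value of a finite linear program.

\begin{Algorithm}[Line-up bagging]\label{alg}\
\begin{enumerate}
\item Choose a conditional law for $W$ that attains \eqref{eq:V}.
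\item For $b=1,\dots,B$, draw $W_b$ given $(S,J)$, train $A$ on $W_b\setminus\{J\}$, and predict at $X_J$.
\item Return one of the $B$ predictions at random or, if the loss is convex, their average.
\end{enumerate}
\end{Algorithm}

For binary classification with the Bayes rule as reference, a majority vote in step 3 at most doubles the excess risk \citep{cannings,liu}.

As an illustration, consider stratified random sampling of $n$ units, with $Q$ proportional to the inclusion probabilities. If $J\in S_0$, take $W=S_0$. Otherwise, let $J$ replace a random sampled unit from its own stratum. Then $\pr(W=w,J=v)=\pr(S_0=w)/n$ for $v\in w$, so $W$ is a line-up of size $n$. With one sampled unit in each of $n$ large strata, no subsample much larger than $n^{1/2}$ can resemble an independent sample, since the latter would contain two distinct units from one stratum. The line-up avoids this loss by looking at the test unit.

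\section{Theoretical Results}

\subsection{Optimality of the resampling algorithm}

\begin{Theorem}\label{thm:main}
Let $\mu$ be any design and $\rho$ any learning curve.
\begin{enumerate}
\item[(a)] If the base learner has curve $\rho$, Algorithm~\ref{alg} has excess risk at most $V(\mu,\rho)$ on every population.
\item[(b)] If $\rho(1)\le1/2$, there is a binary classification problem, with zero-one loss and labels determined by the features, on which a base learner has curve $\rho$ and every procedure has risk at least $V(\mu,\rho)$ for some population. Hence
\[
R^*(\mu,\rho)=V(\mu,\rho).
\]
\item[(c)] There is a regression problem, with absolute loss, $X_u=u$ and $Y_u=h(u)$ for $h$ in a finite class of functions $U\to[0,1]$, on which a base learner has curve $\rho$ and every procedure has risk at least $V(\mu,\rho)/5$ for some $h$. This base learner also has risk at most $\rho(k)$ after $k-1$ independent draws from any distribution on $U$, when tested on a further draw.
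\end{enumerate}
\end{Theorem}

The procedures in (b) and (c) may reweight the data, boost, or ignore the base learner altogether. In (c) all features are known in advance, so unlabeled test data cannot help either. If $\rho(1)>1/2$, applying (b) to $\rho/2$ gives $V/2\le R^*\le V$. For noiseless data, the leave-one-out condition can be replaced by an ordinary guarantee.

\begin{Corollary}\label{cor:iid}
Consider problems with nonrandom pairs $Z_u$, a nonnegative loss, and a reference rule with zero loss. Require only that, for each $k$, some learner have risk at most $\rho(k)$ after $k-1$ independent draws from any distribution on $U$, when tested on a further draw. The largest minimax risk of such a problem under $\mu$ lies between $V(\mu,\rho)/5$ and $eV(\mu,\rho)$.
\end{Corollary}

The lower bounds, and the calculations of Section~\ref{sec:dep}, rest on a dual formula. Let $\mathcal M_\rho$ be the set of functions $m(T,v)\in[0,\rho(1)]$, defined for $T\subset U$ and $v\notin T$, that do not increase as $T$ grows and satisfy
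\begin{equation}\label{eq:budget}
\sum_{v\in w}m(w\setminus\{v\},v)\le g(|w|)\qquad\text{for all }w\subset U.
\end{equation}

\begin{Lemma}\label{le:dual}
$V(\mu,\rho)=\max_{m\in\mathcal M_\rho}\E\, m(S,J)$.
\end{Lemma}

One can read $m(T,v)$ as the uncertainty left about unit $v$ after observing $T$. To prove (b) and (c), we use the secret sharing scheme of \citet{ito} to build a problem with the prescribed uncertainties. For $\rho(k)=1/k$, the program \eqref{eq:V} is a weighted form of the fractional hyperclique cover used in index coding \citep{blasiak}.

\subsection{Effective sample size and prediction error}

The minimizer in \eqref{eq:V} may depend on $\rho$, which is rarely known. This dependence can be removed.

\begin{Theorem}\label{thm:one}
Every design $\mu$ has a line-up $W^*$ whose size $K=|W^*|$ satisfies
\[
V(\mu,\rho)\le\E\rho(K)\le6V(\mu,\rho)\qquad\text{for every learning curve }\rho.
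\]
\end{Theorem}

We fix such a line-up and call $K$ the \emph{effective sample size} of $\mu$. Up to constants, the design is worth $K-1$ independent training cases, whatever the learning curve. In particular, let $\rho$ be a positive curve tending to zero. Along a sequence of designs, $R^*(\mu,\rho)\to0$ if and only if $K\to\infty$ in probability, a condition that does not involve $\rho$.

For classes of finite VC dimension with noiseless labels, the relevant summary is
\[
n_\mu=\Big(\min_{\text{line-ups }W}\E|W|^{-1}\Big)^{-1}.
\]
The proof of Lemma~\ref{le:dual} shows that $1/n_\mu$ is also the smallest probability, over all subsampling rules, with which the best observer can pick out $J$ from the unordered union of $\{J\}$ and the subsample. In the next result, a \emph{partial} class consists of binary functions that may be undefined at some points. A set is shattered if every labeling is realized by a function defined on the whole set. The one-inclusion bound $d/k$ remains valid for such classes \citep{alon21}.

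\begin{Corollary}\label{cor:vc}
Let $\mu$ be any design. If the labels are given by a member of a total or partial class of VC dimension at most $d$, line-up bagging with the one-inclusion learner has error at most $d/n_\mu$. Conversely, for some $d\ge1$ there is a partial class of VC dimension at most $d$ on which every procedure has worst-case error at least $d/\{4n_\mu\log(2n_\mu)\}$.
\end{Corollary}

\section{Line-up bagging with dependent samples}\label{sec:dep}

This section considers product designs. Let $\pi_u=\pr(u\in S_0)$, and suppose first that every $\pi_u$ is positive. Define the weights $\omega_u=Q(u)/\pi_u$, and
\[
n(\tau)=\sum_{u:\,\omega_u>\tau}\pi_u,\qquad G=\int_0^\infty g\{n(\tau)\}\,d\tau,\qquad n_*=1/\max_u\omega_u .
\]
The sample is \emph{negatively associated} if nondecreasing functions of disjoint groups of the indicators $\one\{u\in S_0\}$ have nonpositive covariance \citep{joag}. Stratified, Poisson, conditional Poisson and Sampford sampling have this property \citep{joag,branden}.

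\begin{Theorem}\label{thm:na}
Let $\rho$ be a learning curve. Every product design with positive inclusion probabilities has $V(\mu,\rho)\ge G/4$. If $S_0$ is negatively associated, then $V(\mu,\rho)\le G\le\rho(n_*)$.
\end{Theorem}

Thus negative association is optimal, within a factor of $4$, among samples with given inclusion probabilities. For a VC class with arbitrary labels, Theorem~\ref{thm:na} gives expected excess risk at most $16(d/n_*)^{1/2}$. For uniform $Q$, the corresponding bound of \citet{clemencon} has order $(d\log M/n_*)^{1/2}$. Theirs holds with high probability and uses only the inclusion probabilities. Ours has no logarithm and extends to every learner satisfying \eqref{eq:loo}, whether or not uniform convergence holds.

We next assume only that the sample is unlikely to miss any fixed set.

\begin{Assumption}\label{as:void}
There are $n\ge1$ and $\kappa\ge1$ such that $\E|S_0|\le\kappa n$, $\max_uQ(u)\le1/n$, and
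\[
\pr(S_0\cap D=\emptyset)\le\exp\{-nQ(D)\}\qquad\text{for all }D\subset U.
\]
\end{Assumption}

The last inequality is a special case of a multiplicative Chernoff bound. Assumption~\ref{as:void} holds with $\kappa=1$, $n=\sum_u\pi_u\ge1$ and $Q=\pi/n$ whenever $\pr(S_0\cap D=\emptyset)\le\prod_{u\in D}(1-\pi_u)$ for all $D$. It has no symmetry built into it, yet it forces a large exchangeable subsample to exist.

\begin{Theorem}\label{thm:void}
Write $\Lambda=\log(eM/n)$. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] For a product design satisfying Assumption~\ref{as:void},
\[
\pr(K\le zn/\Lambda)\le Cz\log^3(e\kappa/z)\qquad(0<z\le1).
\]
Consequently, for $\rho(k)=k^{-a}$ with $0<a<1$, $V(\mu,\rho)\le C_{a,\kappa}(\Lambda/n)^a$, where $C_{a,\kappa}$ depends only on $a$ and $\kappa$.
\item[(b)] For all integers $n\ge1$ and $M\ge4n$, some product design satisfies Assumption~\ref{as:void} with $\kappa=2$ and uniform $Q$, while each of its line-ups has $|W|\le C(1+n/\Lambda)$ with probability at least $1/4$.
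\end{enumerate}
\end{Theorem}

The price of arbitrary dependence under Assumption~\ref{as:void} is therefore the logarithm of the inverse sampling fraction. When $n$ is a fixed fraction of $M$ and $\kappa$ is bounded, the rates $k^{-a}$ with $a<1$ are preserved up to a constant.

\section{Illustrative Examples}

\subsection{Matching the test distribution is not enough}

Let $U$ be the affine plane over a field with $r$ elements, let $S_0$ be a uniformly random line, and let $Q$ be uniform. The first- and second-order inclusion probabilities are $1/r$ and $1/\{r(r+1)\}$, as in simple random sampling of $r$ units. Every sample mean is thus unbiased and has design effect one in the sense of \citet{kish}. However, two lines share at most one point. By Lemma~\ref{le:sparse} in the Appendix, every line-up has $\pr(|W|\le3)\ge3/4-1/r$. The effective sample size does not tend to infinity with $r$, whereas simple random sampling has line-ups of size $r$.

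\subsection{Concentration is not necessary}

\citet{ams} construct, for infinitely many $M$, a graph on $M$ vertices with $\{1-o(1)\}\binom M2$ edges whose edge set is a disjoint union of induced matchings, each of size $M^{1-o(1)}$. Let $(I,J)$ be a uniformly random ordered edge, and let $S$ be the set of vertices not adjacent to $I$. Then $\E|S|=o(M)$, and $(I,J)$ is within total variation $o(1)$ of two independent uniform vertices. There are at most $M$ possible samples. The neighborhood of a vertex of largest degree contains almost all units and is missed with probability at least $1/M$. The inequality in Assumption~\ref{as:void}, with uniform $Q$, can therefore hold only for $n=O(\log M)$.

Orient the edges of each matching arbitrarily, and take also the reversed copy of each oriented matching. The ordered edge $(I,J)$ lies in exactly one of these; let $W$ be its set of heads. Because the matching is induced, $W\setminus\{J\}\subset S$. Given the oriented matching, $J$ is uniform on $W$. So $W$ is a line-up of size $M^{1-o(1)}$, and with noiseless labels every class of VC dimension $d$ is learned with error at most $d/M^{1-o(1)}$ from one of only $M$ possible samples.

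\section{Discussion}

For a known design, the worst-case value of a sample for prediction is determined by how well it can hide the test unit. The same construction applies to anomaly detection. Score each member of $W$ against the others, for instance by a nearest neighbor distance. The fraction of members scoring at least as high as $J$ is a valid $p$-value for every population, by the usual conformal argument \citep{vovk}.

The results have three limitations. First, the design and the identity of the test unit must be known. Under label shift the stratum of the test unit is its unknown class, so only line-ups that avoid using the class can be implemented, and our lower bound need not be attained. Second, the hard problems are constructed for the given design. A particular problem, such as a given total binary class, may be easier than $V(\mu,\rho)$ suggests.

Third, optimal line-ups can be hard to compute. If $J$ is a uniform vertex of a graph and $S$ is its neighborhood, then $M/n_\mu$ is the fractional clique cover number, which is NP-hard to approximate \citep{lund}. The upper bounds in Section~\ref{sec:dep} establish existence only. It would be useful to have efficient samplers for the designs used in practice, beyond the stratified case of Section~\ref{sec:method}.

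\appendix
\section{Appendix: Main Proofs}

\subsection{Proof of Lemma~\ref{le:dual}}

The first step turns any subsampling rule into a line-up, using the auxiliary variable of slice sampling \citep{neal}.

\begin{Lemma}\label{le:slice}
Let $W$ be a random set with $J\in W\subset S\cup\{J\}$, let $F$ be an event, and put $p_w(v)=\pr(F,W=w,J=v)$. With $\xi$ uniform on $(0,1)$ and independent of everything else, define on $F$
\[
W'=\{v\in W:p_W(v)>\xi\,p_W(J)\}.
\]
Then $J\in W'\subset W$ almost surely on $F$, the probability $\pr(F,W'=w',J=v)$ is the same for all $v\in w'$, and for every learning curve
\[
\E\{\rho(|W'|)\one_F\}\le\sum_w g(|w|)\max_{v\in w}p_w(v).
\]
\end{Lemma}

\begin{proof}
Put $\tau=\xi p_W(J)$ and $w_\tau=\{v\in w:p_w(v)>\tau\}$, so that $W'=W_\tau$. On $F$, the triple $(W,J,\tau)$ has density $\one\{v\in w_\tau\}$ at $(w,v,\tau)$, for $\tau>0$. For $v\in w'$ this gives
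\[
\pr(F,W'=w',J=v)=\sum_w\int_0^\infty\one\{w_\tau=w'\}\,d\tau,
\]
which does not depend on $v$. It also gives $\E\{\rho(|W'|)\one_F\}=\sum_w\int_0^\infty g(|w_\tau|)\,d\tau$. The integrand is at most $g(|w|)$ and vanishes for $\tau\ge\max_vp_w(v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:dual}]
For $m\in\mathcal M_\rho$ and a line-up $W$, monotonicity and \eqref{eq:budget} give
\[
\E\,m(S,J)\le\E\,m(W\setminus\{J\},J)\le\E\rho(|W|).
\]
For the reverse inequality, consider a game with payoff $\E\,b(W,J)$. The minimizer chooses any conditional law of $W$ given $(S,J)$ with $J\in W\subset S\cup\{J\}$. The maximizer chooses numbers $b(w,v)\ge0$, for $v\in w$, with $\sum_{v\in w}b(w,v)\le g(|w|)$. Both strategy sets are polytopes and the payoff is bilinear.

Against a fixed law, the maximizer can obtain $\sum_wg(|w|)\max_v\pr(W=w,J=v)$. By Lemma~\ref{le:slice}, with $F$ the sure event, this is at least $V(\mu,\rho)$. By the minimax theorem, a single $b$ has $\E\,b(W,J)\ge V(\mu,\rho)$ for every law. Define
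\[
m(T,v)=\min_{T'\subset T}b(T'\cup\{v\},v).
\]
This function is nonincreasing in $T$. Taking $T'=\emptyset$ gives $m\le g(1)=\rho(1)$, and taking $T'=T$ gives \eqref{eq:budget}. The law that selects a minimizing subset of $S$ gives $\E\,m(S,J)\ge V(\mu,\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:iid}}

\begin{proof}[Proof of part (a)]
The triple $(S,J,W_b)$ is independent of the data, and $J$ is uniform on $w$ given $W_b=w$. The conditional excess risk of the $b$th prediction is therefore the left side of \eqref{eq:loo}. So its excess risk is at most $\E\rho(|W_b|)=V(\mu,\rho)$. Random selection preserves this bound, and so does averaging under a convex loss, by Jensen's inequality.
\end{proof}

The lower bounds share one construction. Let $m(T,v)$ be nonincreasing in $T$, and fix positive thresholds $t_1,\dots,t_L$. Let $a$ be an array of bits $a_{v,r,T}$, with one entry for each $v\in U$, $r\le L$ and $T\subset U\setminus\{v\}$ such that $m(T,v)\ge t_r$. Define the secrets and the records
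\[
\sigma_{v,r}=\sum_Ta_{v,r,T}\pmod 2,\qquad c_u=\big(a_{v,r,T}:u\notin T\cup\{v\}\big).
\]

\begin{Lemma}\label{le:share}
Let $v\notin T$.
\begin{enumerate}
\item[(i)] If $m(T,v)<t_r$, then $\sigma_{v,r}$ is a known function of $(c_u)_{u\in T}$.
\item[(ii)] If $m(T,v)\ge t_r$, then flipping $a_{v,r,T}$ flips $\sigma_{v,r}$. It changes no other secret and no record $c_u$ with $u\in T\cup\{v\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), consider any entry $a_{v,r,T'}$. Since $m(T',v)\ge t_r>m(T,v)$, monotonicity rules out $T\subset T'$. Any $u\in T\setminus T'$ differs from $v$, so $c_u$ contains this entry. Part (ii) is immediate from the definitions.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $m$ attain the maximum in Lemma~\ref{le:dual}. Let $0=t_0<t_1<\dots<t_L=1/2$ include all values of $m$. Each array $a$ defines a population as follows. Draw independent levels $r_u$ with $\pr(r_u=r)=2(t_r-t_{r-1})$, and set
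\[
X_u=(u,c_u,r_u),\qquad Y_u=\sigma_{u,r_u}.
\]
The reference rule $h(u,c,r)=\sigma_{u,r}$ has zero loss. Note that $\pr\{t_{r_v}\le m(T,v)\}=2m(T,v)$.

The base learner reads $T$, $v$ and $r_v$ from the features. If $m(T,v)<t_{r_v}$, it computes $Y_v$ by Lemma~\ref{le:share}(i), and otherwise it tosses a fair coin. Its error probability is $m(T,v)$, so it has curve $\rho$ by \eqref{eq:budget}.

Now take any procedure and let $a$ be uniformly random. Condition on $S$, $J$ and all the levels. If $t_{r_J}\le m(S,J)$, then by Lemma~\ref{le:share}(ii), flipping $a_{J,r_J,S}$ changes $Y_J$ and nothing that the procedure observes. The conditional error probability is then $1/2$. The risk averaged over $a$ is thus at least $\E\,m(S,J)=V(\mu,\rho)$, and some $a$ attains this bound.
\end{proof}

\begin{proof}[Proof of part (c)]
We may assume $\rho(1)>0$. Replace the maximizer $m$ in Lemma~\ref{le:dual} by $\{4m+\rho(1)/M\}/5$. The new $m$ is positive and has $\E\,m(S,J)\ge4V(\mu,\rho)/5$. It still lies in $\mathcal M_\rho$, because $|w|\rho(1)/M\le g(1)\le g(|w|)$ for nonempty $w$.

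Take $t_r=2^{-r}$ and $L\ge1$ with $2^{-L}\le\min m$. For each array $a$, let $h_a(u)\in[0,1)$ have the binary digits $\sigma_{u,1},\dots,\sigma_{u,L}$, followed by the bits of $c_u$, followed by zeros. Given $(T,v)$, let $j$ be the smallest $r\ge1$ with $2^{-r}\le m(T,v)$. Then $j\le L$ and $2^{-j}\le m(T,v)\le2^{1-j}$.

The labels of $T$ reveal their records, and hence the first $j-1$ digits of $Y_v$. The base learner predicts the midpoint of the resulting interval, with error at most $2^{-j}\le m(T,v)$. So it has curve $\rho$. If the test unit occurs in its training data, let it copy the label. On any list of $k$ units with $k'$ distinct members, the leave-one-out errors then sum to at most $g(k')\le g(k)$. By exchangeability, this proves the claim for independent draws.

For the lower bound, let $a$ be uniform and take $(T,v)=(S,J)$. Flipping $a_{J,j,S}$ changes $Y_J$ by exactly $2^{-j}$ and leaves the observed labels unchanged. Any prediction therefore has conditional expected loss at least $2^{-j-1}\ge m(S,J)/4$. The average risk is at least $V(\mu,\rho)/5$.
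\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
The lower bound is part (c). The upper bound uses a standard bootstrap reduction \citep[see][]{dughmi}. Given $k-1$ training units, run the learner on $k-1$ draws from them with replacement. Fix $w$ with $|w|=k$, and consider $k-1$ training draws and one test draw, all independent and uniform on $w$. With probability $(1-1/k)^{k-1}\ge1/e$, the test unit is not among the training draws. Conditionally on this event, the expected loss is the leave-one-out error of the bootstrapped learner on $w$. Since losses are nonnegative, that error is at most $e\rho(k)$. The proof of part (a) now applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
We combine optimal line-ups at a sparse sequence of scales. The choice of scales is a known device in interpolation theory \citep{brudnyi} and network design \citep{goel}. For real $t\ge1$, let
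\[
\varphi(t)=\min_{\text{line-ups }W}\E\min(1,t/|W|).
\]
This function is positive and nondecreasing, and equals $1$ for $t\ge M$. The ratio $\varphi(t)/t$ is nonincreasing. In particular, $\varphi$ is continuous.

Set $t_0=1$. If $2\varphi(t_i)\le1$, let $t_{i+1}$ be the smallest $t$ such that
\begin{equation}\label{eq:scales}
\varphi(t)\ge2\varphi(t_i)\qquad\text{and}\qquad\varphi(t)/t\le\varphi(t_i)/(2t_i).
\end{equation}
Otherwise stop, and put $L=i$, $t_{L+1}=\infty$ and $\varphi(t_{L+1})=1$. The process stops because $\varphi(t_i)$ at least doubles at each step. For $i<L$, one of the inequalities in \eqref{eq:scales} is an equality at $t_{i+1}$. Using that equality if $i<L$, and $1<2\varphi(t_L)$ if $i=L$, we obtain
\begin{equation}\label{eq:middle}
\min\{\varphi(t_{i+1}),\,t\varphi(t_i)/t_i\}\le2\varphi(t)\qquad(t_i\le t<t_{i+1}).
\end{equation}

Given $(S,J)$, draw line-ups $W_0,\dots,W_L$, where $W_i$ attains $\varphi(t_i)$. Let $I$ be the largest $i$ with $|W_i|>t_i$, and let $I=-1$ if there is none. On $\{I=-1\}$, set $W^*=\{J\}$. On $\{I=i\}$ with $i\ge0$, let $W^*$ be the set given by Lemma~\ref{le:slice} for $W=W_i$ and $F=\{I=i\}$. Summing over $i$ shows that $\pr(W^*=w,J=v)$ is constant in $v\in w$. So $W^*$ is a line-up.

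Fix $t\ge1$ and put $e_i=\E\{\min(1,t/|W^*|)\one\{I=i\}\}$. For $i<L$, the event $I=i$ implies $|W_{i+1}|\le t_{i+1}$, which has probability at most $\varphi(t_{i+1})$. Thus $e_i\le\varphi(t_{i+1})$ for $-1\le i\le L$. For $i\ge0$, we also have
\[
\pr(I=i,W_i=w,J=v)\le\one\{|w|>t_i\}\,\pr(W_i=w)/|w|.
\]
Lemma~\ref{le:slice}, with $g(k)=\min(k,t)\le t$, then gives $e_i\le t\varphi(t_i)/t_i$.

Let $t_j\le t<t_{j+1}$. By \eqref{eq:scales}, the bounds on $e_i$ form geometric series on both sides of $j$. Hence $\sum_{i<j}e_i\le2\varphi(t_j)\le2\varphi(t)$ and, if $j<L$, $\sum_{i>j}e_i\le2t\varphi(t_{j+1})/t_{j+1}\le2\varphi(t)$. By \eqref{eq:middle}, $e_j\le2\varphi(t)$. Therefore
\begin{equation}\label{eq:six}
\E\min(1,t/K)\le6\varphi(t)\qquad(t\ge1).
\end{equation}
Finally, a nondecreasing concave $g$ with $g(0)=0$ can be written on $\{0,\dots,M\}$ as $g(k)=\sum_{t=1}^M\alpha_t\min(k,t)$ with all $\alpha_t\ge0$. So $\E\rho(K)\le6\sum_t\alpha_t\varphi(t)\le6V(\mu,\rho)$.
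\end{proof}

\subsection{Proof of Corollary~\ref{cor:vc}}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}(a), since $\min(1,d/k)\le d/k$. For the lower bound, let $m$ attain the maximum in Lemma~\ref{le:dual} for $\rho(k)=1/k$. Then $\E\,m(S,J)=1/n_\mu$, so
\[
\int_{1/(2n_\mu)}^1\pr\{m(S,J)\ge t\}\,dt\ge\frac1{2n_\mu}.
\]
Hence some $t\in(0,1]$ has $t\,\pr\{m(S,J)\ge t\}\ge1/\{2n_\mu\log(2n_\mu)\}$. Put $d=\lfloor1/t\rfloor$, and use Lemma~\ref{le:share} with the single threshold $t$. The population for $a$ has $X_u=(u,c_u)$ and $Y_u=\sigma_{u,1}$. Let $h_a$ be the partial function defined only at these $M$ features, with these labels.

A shattered set lies in the domain of one $h_a$, so its points have distinct first coordinates, which form a set $w$. Suppose $m(w\setminus\{v\},v)<t$ for some $v\in w$. By Lemma~\ref{le:share}(i), all functions defined on the whole set would agree at the point with first coordinate $v$, which is impossible. So \eqref{eq:budget} gives $t|w|\le1$, and the VC dimension is at most $d$.

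By Lemma~\ref{le:share}(ii), with $a$ uniform, every procedure has average error at least $\pr\{m(S,J)\ge t\}/2\ge d/\{4n_\mu\log(2n_\mu)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:na}}

\begin{proof}
Both bounds use $Q(v)=\pi_v\int_0^\infty\one\{\omega_v>\tau\}\,d\tau$.

For the lower bound, order the units by decreasing weight, breaking ties arbitrarily, and write $u\prec v$ if $u$ comes first. Let $g'$ be the right derivative of $g$, and put $m(T,v)=g'(|\{u\in T:u\prec v\}|)$. By concavity, $m$ is nonincreasing in $T$ and lies in $[0,\rho(1)]$. The sum in \eqref{eq:budget} telescopes to $g(|w|)$, so $m\in\mathcal M_\rho$.

The number of sampled units preceding $v$ has mean $\Pi_v=\sum_{u\prec v}\pi_u$. By Markov's inequality, it is at most $2\Pi_v$ with probability at least $1/2$. Lemma~\ref{le:dual} now gives
\[
V(\mu,\rho)\ge\frac12\int_0^\infty\sum_{v:\,\omega_v>\tau}\pi_vg'(2\Pi_v)\,d\tau
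\ge\frac12\int_0^\infty\int_0^{n(\tau)}g'(2x)\,dx\,d\tau
=\frac14\int_0^\infty g\{2n(\tau)\}\,d\tau\ge\frac G4 .
\]
The second inequality holds because the intervals $[\Pi_v,\Pi_v+\pi_v)$ with $\omega_v>\tau$ partition $[0,n(\tau))$.

For the upper bound, let $m\in\mathcal M_\rho$ and $D=\{u:\omega_u>\tau\}$. For $v\in D$, the variable $m_v=m\{(S_0\cap D)\setminus\{v\},v\}$ is a nonincreasing function of the indicators of units other than $v$. Negative association gives $\pi_v\E\,m_v\le\E[\one\{v\in S_0\}m_v]$. By monotonicity, \eqref{eq:budget} and Jensen's inequality,
\[
\sum_{v\in D}\pi_v\E\,m(S_0\setminus\{v\},v)\le\E\sum_{v\in S_0\cap D}m_v\le\E\,g(|S_0\cap D|)\le g\{n(\tau)\}.
\]
Integrating over $\tau$ gives $\E\,m(S,J)\le G$, so $V(\mu,\rho)\le G$ by Lemma~\ref{le:dual}. Finally, $n(\tau)$ vanishes for $\tau\ge1/n_*$ and has integral one. Jensen's inequality on $(0,1/n_*)$ gives $G\le g(n_*)/n_*$.
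\end{proof}

\subsection{Proof of Theorem~\ref{thm:void}}

Part (a) applies a sample compression argument \citep{littlestone} to the dual variable $m$. The constants $C_i$ below are absolute.

\begin{proof}[Proof of part (a)]
Assumption~\ref{as:void} implies $n\le M$, so $\Lambda\ge1$. Put $k=zn/\Lambda$. We may assume $k\ge1$, since $K\ge1$. By \eqref{eq:six}, $\pr(K\le k)\le6\varphi(k)$. By Lemma~\ref{le:dual}, $\varphi(k)=\E\,m(S,J)$ for some $m\le1$ that is nonincreasing in $T$ and whose sums in \eqref{eq:budget} are at most $k$. It suffices to bound this expectation. We may also assume $3z<1$.

\emph{Step 1: an exponential moment.} Fix $D\subset U$, and let $D'$ retain each unit of $D$ independently with probability $1/2$. Then
\begin{equation}\label{eq:laplace}
\E\,2^{-|S_0\cap D|}=\pr(S_0\cap D'=\emptyset)\le\prod_{u\in D}\frac{1+e^{-nQ(u)}}2\le e^{-nQ(D)/4},
\end{equation}
because $nQ(u)\le1$ and $(1+e^{-x})/2\le1-x/4$ on $[0,1]$.

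\emph{Step 2: a small subsample that explains most of the sample.} Fix $t\in[3z,1]$, and put
\[
d=\lceil2k/t\rceil,\qquad y=d\Lambda/n,\qquad D_T=\{v\notin T:m(T,v)>t\}.
\]
Then $z\le y\le3z/t\le1$, so $d\le M$. The set $D_T$ shrinks as $T$ grows.

Every $H\subset U$ has a subset $T$ with $|T|\le d$ and $|H\cap D_T|\le|H|/2$. If $|H|\le d$, take $T=H$. Otherwise, take a uniformly random $(d+1)$-subset $w$ of $H$ and a uniform $v\in w$, and let $T=w\setminus\{v\}$. Then $\E\,m(T,v)\le k/(d+1)\le t/2$, so $\pr(v\in D_T)\le1/2$. Given $T$, the unit $v$ is uniform on $H\setminus T$, so some $T$ has the required property.

Apply this fact $j=\lceil\log_2(2\kappa/y)\rceil$ times, first to $S_0$ and then to the part of $S_0$ that remains in $D_T$, and take the union of the subsets. This gives a set $\widehat T\subset S_0$, chosen as a function of $S_0$, which is a union of $j$ sets of size at most $d$ and satisfies
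\[
|S_0\cap D_{\widehat T}|\le2^{-j}|S_0|,\qquad\text{so that}\qquad\E|S_0\cap D_{\widehat T}|\le yn.
\]

\emph{Step 3: it also explains most of the population.} There are at most $(eM/d)^{jd}$ possible values of $\widehat T$. Summing \eqref{eq:laplace} over them gives
\[
\E\exp\big\{nQ(D_{\widehat T})/4-|S_0\cap D_{\widehat T}|\log2\big\}\le(eM/d)^{jd}.
\]
By Jensen's inequality, $\E\,Q(D_{\widehat T})\le4(jd/n)\log(eM/d)+4y$. Here
\[
\log(eM/d)=\Lambda+\log(\Lambda/y)\le2\Lambda\log(e/y).
\]
If $J\notin\widehat T$, then $\widehat T\subset S$, and $m(S,J)>t$ implies $J\in D_{\widehat T}$. Since $J$ is independent of $S_0$ and $Q(\widehat T)\le jd/n\le jy$,
\[
\pr\{m(S,J)>t\}\le jy+8jy\log(e/y)+4y\le C_1y\log^2(e\kappa/y)\le\frac{3C_1z}{t}\log^2(e\kappa/z).
\]
Integrating over $t\in[3z,1]$ and adding $3z$ gives $\E\,m(S,J)\le C_2z\log^3(e\kappa/z)$. This proves the tail bound. The bound on $V(\mu,\rho)$ follows from
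\[
\E K^{-a}\le(\Lambda/n)^a\Big\{1+a\int_0^1z^{-a-1}\pr(K\le zn/\Lambda)\,dz\Big\},
\]
where the tail bound controls the integral for $a<1$.
\end{proof}

\begin{Lemma}\label{le:sparse}
Suppose that, in a product design, any two distinct possible values of $S_0$ share fewer than $k$ units. Then every line-up satisfies $\pr(|W|\le k+1)\ge\pr(J\notin S_0)-1/(k+2)$.
\end{Lemma}

\begin{proof}
Call $v\in w$ exposed in $w$ if some possible sample contains $w\setminus\{v\}$ but not $v$. If $J\notin S_0$, then $J$ is exposed in $W$. Two exposed members $v,v'$ of $w$ give two distinct samples containing $w\setminus\{v,v'\}$. So a set with $|w|\ge k+2$ has at most one exposed member. As $J$ is uniform on $W$, we get $\pr(J\notin S_0,\,|W|\ge k+2)\le1/(k+2)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Generate $N=\lceil4M^3e^{2n}\rceil$ independent blocks, each being the set of values of $2n$ independent uniform draws from $U$. We will fix a realization and let $S_0$ be a uniformly chosen block.

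Let $D\ne\emptyset$ and $q=|D|/M$. A block misses $D$ with probability at most $e^{-2nq}$, and $e^{-nq}-e^{-2nq}\ge e^{-n}/(2M)$. By Hoeffding's inequality, the fraction of blocks missing $D$ exceeds $e^{-nq}$ with probability at most $e^{-2M}$. Since $2^Me^{-2M}<1/2$, Assumption~\ref{as:void} holds with $\kappa=2$ with probability greater than $1/2$.

Two given blocks share at least $k$ units with probability at most $4^n(2n/M)^k$. Take
\[
k=1+\big\lceil\log(2N^24^n)/\log\{M/(2n)\}\big\rceil\ge2.
\]
With probability greater than $1/2$, no pair of blocks shares $k$ units. Fix a realization with both properties.

For $M\ge4n$ we have $\log\{M/(2n)\}\ge\Lambda/4$. Also $\log(2N^24^n)\le C_3(n+\Lambda)$, because $\log M\le n+\Lambda$. Hence $k+1\le C_4(1+n/\Lambda)$. Since $\pr(J\notin S_0)\ge1-2n/M\ge1/2$, Lemma~\ref{le:sparse} gives $\pr(|W|\le k+1)\ge1/4$ for every line-up.
\end{proof}

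\begin{thebibliography}{99}

\bibitem[Alon et~al.(2012)]{ams}
N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{ACM Symposium on Theory of Computing}, 2012.

\bibitem[Alon et~al.(2021)]{alon21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{IEEE Symposium on Foundations of Computer Science}, 2021.

\bibitem[arXiv:2612.24970(2026)]{dobrushin26}
Uniform convergence and optimal agnostic learning under Dobrushin dependence. \emph{arXiv:2612.24970}, 2026.

\bibitem[Blasiak et~al.(2013)]{blasiak}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky. Broadcasting with side information: Bounding and approximating the broadcast rate. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem[Br\"and\'en and Jonasson(2012)]{branden}
P.~Br\"and\'en and J.~Jonasson. Negative dependence in sampling. \emph{Scandinavian Journal of Statistics}, 39, 2012.

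\bibitem[Breiman(1996)]{breiman}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.

\bibitem[Brudnyi and Krugljak(1991)]{brudnyi}
Yu.~A. Brudnyi and N.~Ya. Krugljak. \emph{Interpolation Functors and Interpolation Spaces}, volume~1. North-Holland, 1991.

\bibitem[Cannings and Samworth(2017)]{cannings}
T.~I. Cannings and R.~J. Samworth. Random-projection ensemble classification. \emph{Journal of the Royal Statistical Society: Series B}, 79, 2017.

\bibitem[Chen et~al.(2020)]{chen}
J.~Y. Chen, G.~Valiant, and P.~Valiant. Worst-case analysis for randomly collected data. \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:1911.03605.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{clemencon}
S.~Cl\'emen\c{c}on, P.~Bertail, and G.~Papa. Learning from survey training samples: Rate bounds for Horvitz--Thompson risk minimizers. \emph{arXiv:1610.03316}, 2016.

\bibitem[Dagan et~al.(2019)]{dagan}
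Y.~Dagan, C.~Daskalakis, N.~Dikkala, and S.~Jayanti. Learning from weakly dependent data under Dobrushin's condition. \emph{Conference on Learning Theory}, 2019.

\bibitem[Dughmi et~al.(2024)]{dughmi}
S.~Dughmi, Y.~H. Kalayci, and G.~York. Is transductive learning equivalent to PAC learning? \emph{arXiv:2405.05190}, 2024.

\bibitem[Dunn et~al.(2023)]{dunn}
R.~Dunn, L.~Wasserman, and A.~Ramdas. Distribution-free prediction sets for two-layer hierarchical models. \emph{Journal of the American Statistical Association}, 118, 2023.

\bibitem[Goel and Post(2012)]{goel}
A.~Goel and I.~Post. One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. \emph{Theory of Computing}, 8, 2012.

\bibitem[Haussler et~al.(1994)]{haussler}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.

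\bibitem[Hinkins et~al.(1997)]{hinkins}
S.~Hinkins, H.~L. Oh, and F.~Scheuren. Inverse sampling design algorithms. \emph{Survey Methodology}, 23, 1997.

\bibitem[Ito et~al.(1987)]{ito}
M.~Ito, A.~Saito, and T.~Nishizeki. Secret sharing scheme realizing general access structure. \emph{IEEE Global Telecommunications Conference}, 1987.

\bibitem[Joag-Dev and Proschan(1983)]{joag}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{The Annals of Statistics}, 11, 1983.

\bibitem[Kish(1965)]{kish}
L.~Kish. \emph{Survey Sampling}. Wiley, 1965.

\bibitem[Littlestone and Warmuth(1986)]{littlestone}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

\bibitem[Liu and Dunson(2020)]{liu}
M.~Liu and D.~B. Dunson. Domain adaptive bootstrap aggregating. \emph{arXiv:2001.03988}, 2020.

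\bibitem[Lund and Yannakakis(1994)]{lund}
C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{Journal of the ACM}, 41, 1994.

\bibitem[Neal(2003)]{neal}
R.~M. Neal. Slice sampling. \emph{The Annals of Statistics}, 31, 2003.

\bibitem[Rao et~al.(2003)]{rao}
J.~N.~K. Rao, A.~J. Scott, and E.~Benhin. Undoing complex survey data structures: Some theory and applications of inverse sampling. \emph{Survey Methodology}, 29, 2003.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wang et~al.(2017)]{wang}
Y.~Wang, Z.-C. Guo, and J.~Ramon. Learning from networked examples. \emph{Algorithmic Learning Theory}, 2017.

\bibitem[Young(2026)]{young}
R.~Young. How many independent samples does a satellite image contain? Generalization bounds for spatially dependent data. \emph{arXiv:2610.08227}, 2026.

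\bibitem[Zadrozny et~al.(2003)]{zadrozny}
B.~Zadrozny, J.~Langford, and N.~Abe. Cost-sensitive learning by cost-proportionate example weighting. \emph{IEEE International Conference on Data Mining}, 2003.

\end{thebibliography}
\end{document}
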